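\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{exam}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\V}{\mathbb V}
\newcommand{\W}{\mathbb W}
\newcommand{\PP}{\mathbb P}
\newcommand{\LL}{\mathbb L}
\newcommand{\cS}{\mathcal S}
\newcommand{\cC}{\mathcal C}
\newcommand{\lam}{\lambda}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\title{On the largest vector spaces of linearizations\\ for multivariable state-space systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
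Let $\cS(\lam)$ be the system matrix of $G(\lam)=D(\lam)+CA(\lam)^{-1}B$, where $A$ is $n\times n$ of degree $m$ and $D$ is $r\times r$ of degree $k$. Put $p=mn$, $q=kr$ and $N=p+q$. We ask how large a vector space of $N\times N$ pencils can be if almost all its members are linearizations. For linearizations of a regular $\cS$ the largest dimension is $N^2$, and we describe the case of equality. For linearizations of a generic $G$ it is $N^2-p$. For generic systems with $m,k\ge2$, each of the two ansatz spaces of Bist and Behera has a unique largest extension to a space of Rosenbrock linearizations, of dimension $p^2+q^2$. If also $\min(n,r)=1$, these extensions are, up to equivalence, the only largest spaces of Rosenbrock linearizations. For Hermitian $\cS$ with $N$ simple finite eigenvalues, we find the largest dimension of a real space of Hermitian linearizations. It depends on the number of real eigenvalues and on its parity.
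\end{abstract}

\section{Introduction}
Let $P(\lam)$ be a square matrix polynomial. A pencil $L(\lam)=\lam X+Y$ is a \emph{linearization} of $P$ if $U(\lam)L(\lam)V(\lam)=\diag(I,P(\lam))$ for some unimodular $U$ and $V$. When $P$ is regular, $n\times n$ and of degree $m$, Mackey, Mackey, Mehl and Mehrmann~\cite{MMMM} found two vector spaces $\mathcal L_1(P)$ and $\mathcal L_2(P)$ of dimension $m(m-1)n^2+m$ in which almost every pencil is a linearization.

Consider now the multivariable state-space system
\[
A\Big(\frac d{dt}\Big)x(t)=Bu(t),\qquad y(t)=Cx(t)+D\Big(\frac d{dt}\Big)u(t).
\]
Here $A(\lam)=\sum_{j=0}^m\lam^jA_j$ is $n\times n$ and regular, $D(\lam)=\sum_{j=0}^k\lam^jD_j$ is $r\times r$, $m,k\ge1$, and $B,C$ are constant. Its system matrix and transfer function are
\[
\cS(\lam)=\left[\begin{array}{c|c}A(\lam)&-B\\\hline C&D(\lam)\end{array}\right],\qquad
G(\lam)=D(\lam)+CA(\lam)^{-1}B.
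\]
Throughout, $\cS$ is regular, and we put
\[
p=mn,\quad q=kr,\quad N=p+q,\qquad \phi=\det\cS,\quad\psi=\det A,\quad\chi=\det D.
\]

In order to widen the supply of linearizations of such a system, Bist and Behera~\cite{BB} constructed spaces $\LL_1(G)$ and $\LL_2(G)$ of $N\times N$ pencils, of dimension
\begin{equation}\label{eq:dimL1}
m(m-1)n^2+m+k(k-1)r^2+k .
\end{equation}
The intersection of these spaces, which provides their Hermitian linearization, is only a line. This raises the question studied here: \emph{how large can a vector space of $N\times N$ linearizations of the system be, and where do $\LL_1(G)$ and $\LL_2(G)$ stand among all such spaces?}

The answer depends on how much of the system a linearization has to retain. We prove the following; the definitions are in Sections~\ref{sec:basic} and~\ref{sec:ros}.
\begin{enumerate}
\item[(a)] For linearizations of $\cS$ the largest dimension is $N^2$. A space of this dimension is equivalent to a block triangular one in which each diagonal block consists of all left multiples, or all right multiples, of one pencil (Theorem~\ref{thm:main}).
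\item[(b)] Suppose that $\phi\psi$ has $N+p$ distinct roots. For linearizations of $G$, which also retain the poles, the largest dimension is $N^2-p$. If the off-diagonal blocks must be constant, as in~\cite{BB}, it is $p^2+pq+q^2-p$ (Theorem~\ref{thm:G}).
\item[(c)] Suppose that the system is generic and $m,k\ge2$. Each $\LL_i(G)$ lies in a unique largest space of Rosenbrock linearizations, of dimension $p^2+q^2$ (Theorem~\ref{thm:ext}). Up to equivalence, these two are the only largest spaces of \emph{strict} Rosenbrock linearizations, that is, of pencils obtained from the companion pencil by constant block diagonal equivalence. The word ``strict'' can be dropped if $\min(n,r)=1$ (Theorem~\ref{thm:ros}). We do not know whether it can be dropped otherwise.
\item[(d)] Suppose that $\cS$ is Hermitian and $\phi$ has $N$ distinct roots, $\sigma$ of them real. For Hermitian linearizations of $\cS$ the largest real dimension is $N^2$ if $\sigma=0$, is $N^2-(\sigma-1)$ if $\sigma$ is odd, and is $N^2-2(\sigma-1)$ otherwise (Theorem~\ref{thm:herm}).
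\end{enumerate}

Several other spaces of linearizations are known. Fa{\ss}bender and Saltenberger~\cite{FS1,FS2} introduced ansatz spaces in orthogonal bases and block Kronecker ansatz spaces; the latter have dimension $m(m-1)n^2+1$. Ansatz families for rational matrices are given in~\cite{DA,DMQ}, and Hermitian linearizations in~\cite{HMMT,FPS,DQV}. These papers construct particular families. As far as we know, no upper bound for arbitrary spaces of linearizations has been given, even for matrix polynomials. The left multiples of a companion pencil obviously form a space of dimension $N^2$, so the content of (a) is the bound and the case of equality.

Statement (a) is an analogue for pencils of Gerstenhaber's theorem on spaces of nilpotent matrices~\cite{Ger}. That theorem and its extensions~\cite{DKK,dSP,OS} do not apply directly, because the matrices $X^{-1}Y$ attached to a space of pencils need not form a linear space. We borrow from Mathes, Omladi\v c and Radjavi~\cite{MOR} the idea of bounding a dimension by trace orthogonality and treating equality by Jordan products and Jacobson's theorem. Section~\ref{sec:herm} uses the block Kronecker pencils of~\cite{DLPV,FPS,FS2} and the standard device of degenerating a space to a graded one; compare~\cite{DKK}.

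Section~\ref{sec:basic} contains definitions and preliminary lemmas. Sections~\ref{sec:S} and~\ref{sec:G} treat the system matrix and the transfer function. Section~\ref{sec:ros} deals with Rosenbrock linearizations, and Section~\ref{sec:herm} with Hermitian ones.

\medskip\noindent
{\bf Notation.} $\PP_N$ is the space of complex $N\times N$ pencils. $\PP_{p,q}$ is the subspace of those whose off-diagonal blocks in the partition $N=p+q$ are constant. The blocks of a partitioned pencil $E$ are $E_{11},E_{12},E_{21},E_{22}$, and $\dot E$ is its coefficient of $\lam$. We write $f\doteq g$ if $f$ is a nonzero constant multiple of $g$. The $e_i$ are the standard basis vectors. A left eigenvector $y$ of $L$ at $z$ satisfies $y^TL(z)=0$.

\section{Basic results}\label{sec:basic}
The first companion pencils of $A$ and of the system are
\[
C_1^A=\begin{bmatrix}\lam A_m+A_{m-1}&A_{m-2}&\cdots&A_0\\-I_n&\lam I_n\\&\ddots&\ddots\\&&-I_n&\lam I_n\end{bmatrix},\qquad
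\cC_1=\left[\begin{array}{c|c}C_1^A&-e_1e_k^T\otimes B\\\hline e_1e_m^T\otimes C&C_1^D\end{array}\right].
\]
The space $\LL_1(G)$ of~\cite{BB} consists of the pencils
\[
\left[\begin{array}{c|c}L&-ve_k^T\otimes B\\\hline we_m^T\otimes C&K\end{array}\right],
\]
where $L\in\mathcal L_1(A)$ has ansatz vector $v\in\C^m$ and $K\in\mathcal L_1(D)$ has ansatz vector $w\in\C^k$. Such $L$ are exactly the pencils $[\,v\otimes I_n\ \ W\,]\,C_1^A$ with $W$ arbitrary~\cite[Theorem~1]{FS1}. Hence
\begin{equation}\label{eq:L1}
\LL_1(G)=\big\{\diag\big([\,v\otimes I_n\ \ W_1\,],\,[\,w\otimes I_r\ \ W_2\,]\big)\,\cC_1\ :\ v,w,W_1,W_2\text{ arbitrary}\big\}.
\end{equation}
Applying these constructions to $\cS^T$ and transposing gives $\cC_2$ and $\LL_2(G)$.

\begin{definition}
A pencil $L\in\PP_N$ with regular $p\times p$ block $L_{11}$ is a \emph{linearization of $G$}~\cite{ADMZ} if it is minimal and $L_{22}-L_{21}L_{11}^{-1}L_{12}$ is unimodularly equivalent to $\diag(G,I)$. Minimal means that the first block row and the first block column have full rank at every $\lam\in\C$.

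A pencil $L\in\PP_{p,q}$ is a \emph{Rosenbrock linearization}~\cite{BB} if
\[
\diag(U_1,U_2)\,L\,\diag(V_1,V_2)=\diag(I_{p-n},\cS,I_{q-r})
\]
with unimodular $U_1,V_1$ of size $p$ and $U_2,V_2$ of size $q$.
\end{definition}

The pencils $\cC_1$ and $\cC_2$ are Rosenbrock linearizations~\cite{BB}. The further requirement in~\cite{BB} that $\dot L_{22}$ be nonsingular holds automatically under the hypotheses of Section~\ref{sec:ros}.

\begin{definition}
A vector space $\V$ of pencils is a \emph{space of linearizations} of a given kind if the linearizations of that kind are dense in $\V$. It is \emph{isospectral} if it contains a regular pencil $L$ and $\det E\in\C\cdot\det L$ for every $E\in\V$.
\end{definition}

Vector spaces are complex, except in Section~\ref{sec:herm}. Density follows from any of the usual meanings of ``almost all''. In the spaces that we construct, the exceptions lie in a proper algebraic subset. By continuity, a space of linearizations of any of the above kinds is isospectral.

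\begin{lemma}\label{lem:det}
Suppose that $\phi\psi$ has $N+p$ distinct roots. Then $L\in\PP_N$ is a linearization of $G$ if and only if $\det L\doteq\phi$ and $\det L_{11}\doteq\psi$.
\end{lemma}

\begin{proof}
A system matrix is minimal if its determinant is coprime to that of its $(1,1)$ block. Rosenbrock's theorem~\cite{Ros} says that the nonconstant invariant polynomials of a minimal system matrix and of its $(1,1)$ block are, respectively, the nonconstant numerators and denominators in the Smith--McMillan form of its transfer function. Apply this to $L$ and to $\diag(\cS,I_{q-r})$, and note that a squarefree determinant determines the invariant polynomials.
\end{proof}

Part (ii) of the next lemma is Flanders's observation on spaces of singular matrices~\cite{Fla}.

\begin{lemma}\label{lem:id}
Let $\V$ be a real or complex isospectral space, let $L\in\V$ be regular and let $E\in\V$.
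\begin{enumerate}
\item[(i)] The characteristic polynomial of $E(\lam)L(\lam)^{-1}$ is independent of $\lam$. Hence so are the traces of its powers.
\item[(ii)] Let $z$ be a simple eigenvalue of $L$, with right and left eigenvectors $x$ and $y$. Then $y^TE(z)x=0$. Thus $E(z)x=L(z)u$ for some $u$, and every such $u$ satisfies $y^TE(z)u=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) For every real $t$, the function $\det(tI+EL^{-1})=\det(tL+E)/\det L$ is constant in $\lam$.

(ii) After a constant equivalence, $L(z)=\diag(0,I_{N-1})$ and $x=y=e_1$. Write $E(z)=\left[\begin{smallmatrix}c&f^T\\g&*\end{smallmatrix}\right]$. The matrix $L(z)+tE(z)$ is singular for all real $t$, so its Schur complement $tc-t^2f^Tg+O(t^3)$ vanishes. Hence $c=0$ and $f^Tg=0$, which are the two assertions.
\end{proof}

A subspace is \emph{isotropic} for a symmetric bilinear form if the form vanishes on it. If the form is nondegenerate, an isotropic subspace has at most half the ambient dimension, and in the case of equality it is its own orthogonal complement. We also need two classical results.

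\begin{theorem}[Jacobson {\cite[Chapter~II]{Jac}}]\label{thm:jac}
If a linear space of nilpotent matrices is closed under $(F,F')\mapsto FF'+F'F$, then its members have a common nonzero null vector.
\end{theorem}

\begin{theorem}[Herstein \cite{Her}]\label{thm:her}
A linear map $\delta$ of $\C^{N\times N}$ satisfying $\delta(M^2)=M\delta(M)+\delta(M)M$ for all $M$ is a derivation. Hence $\delta(M)=MZ-ZM$ for some matrix $Z$.
\end{theorem}

\section{Largest spaces of linearizations of the system matrix}\label{sec:S}

\begin{definition}
Let $L$ be a regular $h\times h$ pencil. We call $\{ML:M\in\C^{h\times h}\}$ a \emph{left space} and $\{LM:M\in\C^{h\times h}\}$ a \emph{right space}. For spaces $\V_1,\dots,\V_s$ of square pencils, $\V_1\vee\dots\vee\V_s$ denotes the space of all block upper triangular pencils with $i$th diagonal block in $\V_i$ and arbitrary pencils above the diagonal.
\end{definition}

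\begin{theorem}[Largest isospectral spaces]\label{thm:main}
An isospectral space $\V\subseteq\PP_N$ has dimension at most $N^2$. Equality holds if and only if
\[
P\,\V\,Q=\V_1\vee\dots\vee\V_s
\]
for some nonsingular constant $P,Q$, where each $\V_i$ is a left space or a right space.
\end{theorem}

\begin{proof}
A space of the stated form, with blocks of sizes $N_i$, is isospectral and has dimension $\sum_iN_i^2+2\sum_{i<j}N_iN_j=N^2$.

Let $\V$ be isospectral and let $L\in\V$ be regular. The substitution $E(\lam)\mapsto\lam E(\mu+1/\lam)$ is a linear bijection of $\PP_N$ that respects all the notions in the theorem. So we may assume that $\dot L$ is nonsingular, and then that $L=\lam I-H$. Every pencil can be written uniquely as $E=ML+F$ with $M,F$ constant, and we identify it with the pair $(M,F)$. We have
\[
EL^{-1}=M+\lam^{-1}F+\lam^{-2}FH+\cdots .
\]
By Lemma~\ref{lem:id}(i), applied to the first three powers, every $(M,F)\in\V$ satisfies
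\begin{equation}\label{eq:tr}
\tr(MF)=0,\qquad\tr(M^2F)=0,\qquad\tr(FH)=0,\qquad\tr(F^2+2MFH)=0 .
\end{equation}
The first identity says that $\V$ is isotropic for the nondegenerate form $\tr(MF'+M'F)$ on $\PP_N$. Hence $\dim\V\le N^2$.

Now suppose that $\dim\V=N^2$, so that $\V=\V^\perp$. We use induction on $N$. Differentiating the second identity in a direction $(M',F')\in\V$ gives
\[
\tr\big(M^2F'+M'(MF+FM)\big)=0 .
\]
Since $\V=\V^\perp$, we obtain
\begin{equation}\label{eq:jordan}
(M,F)\in\V\ \Longrightarrow\ (M^2,\,MF+FM)\in\V .
\end{equation}
Let $\mathcal J$ be the set of first components of members of $\V$, and let $\mathcal N=\{F:(0,F)\in\V\}$. Then $\mathcal N=\mathcal J^\perp$ for the trace form on $\C^{N\times N}$.

\smallskip
\emph{Case 1: $\mathcal N=0$.} Then $\V$ is the graph of a linear map $F=\delta(M)$ defined on all of $\C^{N\times N}$. By \eqref{eq:jordan} and Theorem~\ref{thm:her}, $\delta(M)=MZ-ZM$. With $H'=H-Z$, the members of $\V$ are the pencils $\lam M-MH'-ZM$. The spectrum of $H'+M^{-1}ZM$ is therefore the same for all nonsingular $M$. Taking the trace of the square shows that $\tr(H'M^{-1}ZM)$ is constant.

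If $Z$ is scalar, then $\V=\{ML\}$. Otherwise the differences of conjugates of $Z$ span a nonzero conjugation invariant space of traceless matrices, hence the space of all traceless matrices. Then $H'$ is scalar and $\V=\{LM\}$.

\smallskip
\emph{Case 2: $\mathcal N\ne0$.} For $F\in\mathcal N$ the spectrum of $H-tF$ is independent of $t$. Dividing by $t$ and letting $t\to\infty$ shows that $F$ is nilpotent. In particular $\tr F^2=0$ on $\mathcal N$, so $\mathcal N\subseteq\mathcal N^\perp=\mathcal J$. Polarizing \eqref{eq:jordan} gives
\[
MF+FM\in\mathcal N\qquad(M\in\mathcal J,\ F\in\mathcal N).
\]
By Theorem~\ref{thm:jac}, the subspace $K=\bigcap_{F\in\mathcal N}\ker F$ is nonzero. It is proper because $\mathcal N\neq0$. It is invariant under $\mathcal J$, since $FMx=(FM+MF)x=0$ for $x\in K$.

Let $\mathcal P$ be the algebra of matrices that leave $K$ invariant. Then $\mathcal P^\perp$ is the ideal of $\mathcal P$ consisting of the matrices that vanish on $K$ and have range in $K$. From $\mathcal J\subseteq\mathcal P$ we get $\mathcal P^\perp\subseteq\mathcal N$. The third identity in \eqref{eq:tr} now gives $H\in\mathcal P$. The fourth, polarized between $(M,F)\in\V$ and $(0,U)$ with $U\in\mathcal P^\perp$, gives
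\[
\tr(FU)=-\tr(MUH)=0 .
\]
So $F\in\mathcal P$. In a basis adapted to $K$, all members of $\V$ are therefore block upper triangular, with diagonal blocks of sizes $N_1,N_2\ge1$.

Let $\V'$ and $\V''$ be the spaces of diagonal blocks. The characteristic polynomial of $E_{ii}L_{ii}^{-1}$ is continuous in $\lam$ and divides a fixed polynomial, so it is constant. Hence $\V'$ and $\V''$ are isospectral. Since $\V\subseteq\V'\vee\V''$,
\[
N^2\le\dim\V'+\dim\V''+2N_1N_2\le N_1^2+N_2^2+2N_1N_2=N^2 .
\]
Thus $\V=\V'\vee\V''$, and the induction hypothesis applies to $\V'$ and $\V''$.
\end{proof}

\begin{corollary}
The largest dimension of a space of $N\times N$ linearizations of $\cS$ is $N^2$. The largest dimension of a space of $mn\times mn$ linearizations of a regular $n\times n$ polynomial of degree $m$ is $m^2n^2$.
\end{corollary}

\begin{proof}
The left space of the companion pencil attains the bound.
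\end{proof}

Apart from left and right spaces, a largest space cannot be written down without factoring $\phi$.

\begin{corollary}
Let $\phi$ be of degree $N$ and irreducible over a subfield $\mathbb F$ of $\C$. A space of $N\times N$ linearizations of $\cS$ that has dimension $N^2$ and a basis with coefficients in $\mathbb F$ is a left space or a right space.
\end{corollary}

\begin{proof}
In the proof of Theorem~\ref{thm:main}, choose $L$ over $\mathbb F$. Then $\dot L$ is nonsingular, and $H$, $\mathcal N$ and $K$ are defined over $\mathbb F$. In Case~2, the $H$-invariant subspace $K$ would give a proper factor of $\phi$ over $\mathbb F$.
\end{proof}

\section{Largest spaces of linearizations for transfer functions}\label{sec:G}
We next show that retaining the poles lowers the largest dimension by exactly one for each pole.

\begin{theorem}\label{thm:G}
Suppose that $\phi\psi$ has $N+p$ distinct roots. The largest dimension of a space of linearizations of $G$ is
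\[
N^2-p\quad\text{in }\PP_N,\qquad\text{and}\qquad p^2+pq+q^2-p\quad\text{in }\PP_{p,q}.
\]
\end{theorem}

\begin{proof}
Let $\PP$ be $\PP_N$ or $\PP_{p,q}$. In both cases the stated number is $\frac12\dim\PP-p$. Let $\alpha_1,\dots,\alpha_p$ be the roots of $\psi$.

\smallskip
\emph{Upper bound.} Let $\V\subseteq\PP$ be a space of linearizations of $G$. We shall enlarge it by $p$ dimensions to an isotropic subspace of $\PP$.

Choose a linearization $L\in\V$. By Lemma~\ref{lem:det}, $\dot L$ and $\dot L_{11}$ are nonsingular. We may multiply $\V$ by a constant block lower triangular matrix on the left and a constant block upper triangular matrix on the right, taking both block diagonal if $\PP=\PP_{p,q}$. In this way we arrange that
\[
\dot L=I,\qquad L_{11}=\diag(\lam-\alpha_1,\dots,\lam-\alpha_p).
\]
Fix $\mu$ with $\phi(\mu)\psi(\mu)\ne0$, put $R=L(\mu)^{-1}$, and define
\[
\langle E,E'\rangle=\tr\big(E(\mu)R\,E'(\mu)R\big)-\tr(\dot E\dot E').
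\]
The matrices $E(\mu)$ and $\dot E$ are independent coordinates on $\PP$. The first is arbitrary, and the second is arbitrary or arbitrary block diagonal. So the form is nondegenerate on $\PP$. By Lemma~\ref{lem:id}(i), used at $\lam=\mu$ and as $\lam\to\infty$, the space $\V$ is isotropic.

For $1\le i\le p$ define
\[
Z_i(\lam)=\frac{L(\mu)e_ie_i^TL(\mu)}{\mu-\alpha_i}+(\lam-\mu)e_ie_i^T\ \in\PP .
\]
Direct calculation gives, for $E\in\PP$ and $1\le j\le p$,
\begin{equation}\label{eq:Z}
\langle Z_i,E\rangle=\frac{e_i^TE(\alpha_i)e_i}{\mu-\alpha_i},\qquad
e_j^TZ_i=\delta_{ij}\,e_i^TL,\qquad Z_ie_j=\delta_{ij}\,Le_i .
\end{equation}
Hence $\langle Z_i,Z_j\rangle=0$ for all $i,j$. The $(1,1)$ blocks of the members of $\V$ form an isospectral space, so Lemma~\ref{lem:id}(ii) gives $\langle Z_i,E\rangle=0$ for $E\in\V$. Thus $\V+\operatorname{span}\{Z_1,\dots,Z_p\}$ is isotropic. It remains to show that $Z=\sum_i\zeta_iZ_i$ lies in $\V$ only if all $\zeta_i$ vanish.

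Suppose that $Z\in\V$. By \eqref{eq:Z},
\[
L+tZ=\diag(1+t\zeta_1,\dots,1+t\zeta_p,I_q)\,L_t,
\]
where $L_t$ consists of the first $p$ rows of $L$ and the last $q$ rows of $L+tZ$. We have $\dot L_t=I$ and $\det(L+tZ)\in\C\phi$. Therefore $\det L_t=\det L$ for all but finitely many $t$, and hence for all $t$. If $\zeta_i\ne0$, take $t=-1/\zeta_i$. By \eqref{eq:Z}, the $i$th column of $L_t(\alpha_i)$ is then zero. This gives $\phi(\alpha_i)=0$, a contradiction. So $\dim\V+p\le\frac12\dim\PP$.

\smallskip
\emph{Attainment.} Write $\phi\doteq\phi_1\phi_2$ with $\phi_1$ monic of degree $p+1$, and expand
\[
\frac{\phi_1(\lam)}{\prod_i(\lam-\alpha_i)}=\lam-c_0+\sum_{i=1}^p\frac{c_i}{\lam-\alpha_i}.
\]
Let $c=(c_1,\dots,c_p)^T$, let $\mathbf 1$ be the vector of ones, and put
\[
L'=\begin{bmatrix}\diag(\lam-\alpha_i)&-\mathbf 1\\c^T&\lam-c_0\end{bmatrix}.
\]
Then $\det L'=\phi_1$. Let $\V'$ consist of the pencils $ML'$ for which the first $p$ entries in the last column of $M$ are zero. Let $\V''$ be the left space of a pencil of size $q-1$ with determinant $\phi_2$; it is omitted if $q=1$. By Lemma~\ref{lem:det}, every regular member of $\V'\vee\V''$ is a linearization of $G$. This space has dimension $N^2-p$.

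Its intersection with $\PP_{p,q}$ contains a regular pencil. The intersection is defined by $p$ conditions on the last row of $M$ and $p(q-1)$ conditions on the block above the diagonal. So it has dimension $N^2-p-pq$.
\end{proof}

\section{Rosenbrock linearizations and the ansatz spaces}\label{sec:ros}
In this section $m,k\ge2$, and the system is generic in the following sense.

\begin{definition}\label{def:gen}
The system is \emph{generic} if
\begin{enumerate}
\item[(G1)] $\phi\psi\chi$ has $2N$ distinct roots, and
\item[(G2)] $y^TB\tilde x\ne0$ and $\tilde y^TCx\ne0$ for all right and left eigenvectors $x,y$ of $A$ and $\tilde x,\tilde y$ of $D$.
\end{enumerate}
\end{definition}

Condition (G1) forces $A_m$ and $D_k$ to be nonsingular. The generic systems form a Zariski open set. This set is not empty: take $A$ and $D$ with $N$ distinct finite eigenvalues in all, and let $B,C$ be small matrices of rank one in general position.

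With $M_1\in\C^{p\times p}$ and $M_2\in\C^{q\times q}$ arbitrary, define
\[
\widehat\LL_1(G)=\{\diag(M_1,M_2)\,\cC_1\},\qquad\widehat\LL_2(G)=\{\cC_2\,\diag(M_1,M_2)\}.
\]
These are spaces of Rosenbrock linearizations of dimension $p^2+q^2$, and they contain $\LL_1(G)$ and $\LL_2(G)$, respectively.

\begin{theorem}[Extensions of the ansatz spaces]\label{thm:ext}
Let the system be generic, with $m,k\ge2$. Every isospectral space $\V\subseteq\PP_N$ containing $\LL_1(G)$ lies in the left space of $\cC_1$. Consequently, for $i=1,2$, every space of Rosenbrock linearizations containing $\LL_i(G)$ lies in $\widehat\LL_i(G)$.
\end{theorem}

\begin{proof}
Let $z$ be a root of $\phi$, and let $x$ and $y=(y_1;y_2)$ be right and left eigenvectors of $\cC_1$ at $z$. Since $\psi(z)\chi(z)\ne0$, both $y_1$ and $y_2$ are nonzero. Let $E\in\V$ and write $E(z)x=(\xi_1;\xi_2)$. Lemma~\ref{lem:id}(ii), applied at a regular pencil $\diag(M_1,M_2)\cC_1$ of \eqref{eq:L1}, gives
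\[
y_1^TM_1^{-1}\xi_1+y_2^TM_2^{-1}\xi_2=0 .
\]
Scaling $M_1$ shows that both terms vanish.

Suppose that $\xi_1\ne0$. As $m\ge2$, there is $v\ne0$ with $\xi_1\notin v\otimes\C^n$. Given any $\eta\in\C^n$ and any nonzero $\eta'\in\C^{p-n}$, we can choose $W_1$ so that $W_1\eta'=\xi_1-v\otimes\eta$ and $M_1=[\,v\otimes I_n\ \ W_1\,]$ is nonsingular. Then $M_1^{-1}\xi_1=(\eta;\eta')$. So $y_1$ annihilates a dense set of vectors, which is impossible. Hence $\xi_1=0$, and likewise $\xi_2=0$.

Write $E=M\cC_1+F$ with $M,F$ constant. We have shown that $F$ annihilates every eigenvector of $\cC_1$, so $F=0$. If $E\in\PP_{p,q}$, then $M=\dot E\,\dot{\cC}_1^{-1}$ is block diagonal. The assertion for $i=2$ follows by transposition.
\end{proof}

By \eqref{eq:dimL1}, $\LL_i(G)$ has codimension $m(n^2-1)+k(r^2-1)$ in $\widehat\LL_i(G)$. So it is a maximal space of Rosenbrock linearizations exactly when $n=r=1$. We now turn to spaces that need not contain an ansatz space.

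\begin{definition}
A Rosenbrock linearization is \emph{strict} if it equals $\diag(P_1,P_2)\,\cC_1\diag(Q_1,Q_2)$ for some constant nonsingular $P_i,Q_i$.
\end{definition}

The double ansatz pencil of~\cite{BB} lies in $\LL_1(G)\cap\LL_2(G)$, and its leading coefficient is nonsingular because $A_m$ and $D_k$ are. Hence $\cC_2$ is strict, and so is every regular member of $\widehat\LL_1(G)$ or $\widehat\LL_2(G)$.

Let $\alpha_i$ and $\beta_j$ be the roots of $\psi$ and $\chi$. Let $L\in\PP_{p,q}$ satisfy $\det L_{11}\doteq\psi$ and $\det L_{22}\doteq\chi$. Choose right and left eigenvectors $x_i,y_i$ of $L_{11}$ at $\alpha_i$ and $\tilde x_j,\tilde y_j$ of $L_{22}$ at $\beta_j$, with $y_i^T\dot L_{11}x_i=\tilde y_j^T\dot L_{22}\tilde x_j=1$. In these bases $L$ becomes
\begin{equation}\label{eq:nf}
\left[\begin{array}{c|c}\diag(\lam-\alpha_i)&(b_{ij})\\\hline(c_{ji})&\diag(\lam-\beta_j)\end{array}\right],\qquad
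b_{ij}=y_i^TL_{12}\tilde x_j,\quad c_{ji}=\tilde y_j^TL_{21}x_i .
\end{equation}
The numbers
\begin{equation}\label{eq:inv}
b_{ij}c_{ji}\qquad\text{and}\qquad b_{ij}c_{ji'}b_{i'j'}c_{j'i}
\end{equation}
do not depend on the choice of eigenvectors. They are continuous in $L$ and invariant under constant block diagonal equivalence. For $L=\cC_1$ they are nonzero by (G2). Indeed, the last block of a right eigenvector of $C_1^A$ and the first block of a left eigenvector are eigenvectors of $A$, and similarly for $D$.

\begin{lemma}\label{lem:siso}
If $\min(n,r)=1$, every Rosenbrock linearization is strict.
\end{lemma}

\begin{proof}
The off-diagonal blocks of $\cC_1$ have rank one; write them as $f_1g_2^T$ and $f_2g_1^T$. A Rosenbrock linearization has the form $L=\diag(U_1,U_2)\cC_1\diag(V_1,V_2)$ with unimodular factors. Put $\hat f_l=U_lf_l$ and $\hat g_l^T=g_l^TV_l$ for $l=1,2$. The products $\hat f_1\hat g_2^T$ and $\hat f_2\hat g_1^T$ are constant and nonzero, so these four polynomial vectors are constant. Moreover
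\[
\hat g_l^TL_{ll}^{-1}\hat f_l=g_l^T(\cC_1)_{ll}^{-1}f_l .
\]
Bring $L$ and $\cC_1$ to the form \eqref{eq:nf}. The residues of the two sides are then the products of corresponding entries of $\hat f_l,\hat g_l$ and of $f_l,g_l$. These products agree, and they are nonzero by (G2). So a diagonal similarity carries one form into the other.
\end{proof}

\begin{lemma}\label{lem:left}
Let $\W\subseteq\PP_h$, $h\ge2$, be an isospectral space of dimension $h^2$ whose regular members have $h$ distinct finite eigenvalues. Suppose that some fixed vector $g$ satisfies $g^Tx\ne0$ for every right eigenvector $x$ of every regular member. Then $\W$ is a left space and is not a right space.
\end{lemma}

\begin{proof}
In a right space every nonzero vector is an eigenvector of some regular member, so $\W$ is not a right space. By Theorem~\ref{thm:main} it remains to exclude $\W=\W'\vee\W''$. A regular member of such a space has eigenvectors $(x';0)$ and $(u;x'')$ with $x''\ne0$. The space is invariant under right multiplication by every $\left[\begin{smallmatrix}I&R\\0&I\end{smallmatrix}\right]$. Hence $(u+tx';x'')$ is an eigenvector of a regular member for every $t$. Since $g^T(x';0)\neq0$, one of these vectors is annihilated by $g^T$, a contradiction.
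\end{proof}

\begin{theorem}[Characterization of $\widehat\LL_1(G)$ and $\widehat\LL_2(G)$]\label{thm:ros}
Let the system be generic, with $m,k\ge2$. A space $\V$ of strict Rosenbrock linearizations has dimension at most $p^2+q^2$. Equality holds if and only if $\V$ is obtained from $\widehat\LL_1(G)$ or $\widehat\LL_2(G)$ by a constant block diagonal equivalence. If $\min(n,r)=1$, the same holds for all spaces of Rosenbrock linearizations.
\end{theorem}

\begin{proof}
The ``if'' part is clear, and the last assertion follows from Lemma~\ref{lem:siso}.

The spaces $\V_1$ and $\V_2$ of diagonal blocks of $\V$ are isospectral. A member of $\V$ is regular exactly when both its diagonal blocks are. By density and continuity, the numbers \eqref{eq:inv} take the same nonzero values at all regular $L\in\V$.

Suppose that $E\in\V$ has zero diagonal blocks. Along the line $L+tE$, the numbers $b_{ij}$ and $c_{ji}$ are affine in $t$ and their product is a nonzero constant. So both are constant, and $E=0$. Thus $\V$ embeds in $\V_1\times\V_2$, and Theorem~\ref{thm:main} gives $\dim\V\le p^2+q^2$.

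Assume equality. Then $\dim\V_1=p^2$, $\dim\V_2=q^2$, and the embedding is onto. Each $L\in\V$ splits uniquely as $L'+L''$ with $L',L''\in\V$, $L'_{22}=0$ and $L''_{11}=0$. Here $L'$ depends only on $L_{11}$, and $L''$ only on $L_{22}$.

Let $L$ be regular, and split $b_{ij}=b'_{ij}+b''_{ij}$ and $c_{ji}=c'_{ji}+c''_{ji}$ accordingly. For the pencil $sL'+L''$, $s\ne0$, use the same eigenvectors with $y_i$ replaced by $y_i/s$. Its numbers are
\[
b_{ij}(s)=b'_{ij}+s^{-1}b''_{ij},\qquad c_{ji}(s)=sc'_{ji}+c''_{ji}.
\]
Their product is a nonzero constant, so $b_{ij}(s)=s^{-\theta_{ij}}b_{ij}$ and $c_{ji}(s)=s^{\theta_{ij}}c_{ji}$ with $\theta_{ij}\in\{0,1\}$. The number $\theta_{ij}=b''_{ij}c'_{ji}/(b_{ij}c_{ji})$ is continuous on the connected set of regular members of $\V$, so it is independent of $L$. The second family in \eqref{eq:inv} gives
\[
\theta_{ij}-\theta_{ij'}=\theta_{i'j}-\theta_{i'j'}.
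\]
For a matrix of zeros and ones, this means that every row is constant or every column is constant.

Suppose that row $i$ of $\theta$ is zero. Then $y_i^TL''_{12}=0$. For a fixed regular $L_{11}$, the vector $g^T=y_i^TL_{12}$ is therefore independent of the regular pencil $L_{22}\in\V_2$, and $g^T\tilde x_j=b_{ij}\ne0$ for all $j$. By Lemma~\ref{lem:left}, $\V_2$ is a left space and not a right space. If row $i$ consists of ones, the transposed argument with $L_{21}x_i$ shows that $\V_2$ is a right space. In the same way, a zero column makes $\V_1$ a left space and not a right space, and a column of ones makes it a right space. It follows that all entries of $\theta$ are equal.

Suppose that they are all zero. Then $\V_1$ and $\V_2$ are left spaces, and $L'$, $L''$ are the two block rows of $L$. Fix a regular $L$ and a nonsingular $M_1$, and consider the member of $\V$ with diagonal blocks $M_1L_{11}$ and $L_{22}$. It has the same second block row and the same vectors $x_i$ as $L$. So it has the same $c_{ji}$, and hence the same $b_{ij}$. Its left eigenvectors are $M_1^{-T}y_i$, so its $(1,2)$ block is $M_1L_{12}$. The second block row is treated likewise. Thus $\V=\{\diag(M_1,M_2)L\}$.

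If all entries of $\theta$ are one, transposition gives $\V=\{L\diag(M_1,M_2)\}$. We may take $L$ strict, and $\cC_2$ is strict, so the proof is complete.
\end{proof}

\begin{remark}
For a generic system with $\min(n,r)>1$ we have not determined the largest dimension over all spaces of Rosenbrock linearizations. By Lemma~\ref{lem:det} and Theorem~\ref{thm:G}, it lies between $p^2+q^2$ and $p^2+q^2+p(q-1)$.
\end{remark}

\begin{exam}
Consider a generic system with $m=k=n=2$ and $r=1$, so that $p=4$ and $q=2$. Then $\dim\LL_1(G)=14$. The largest dimension is $20$ for Rosenbrock linearizations, $24$ for linearizations of $G$ in $\PP_{4,2}$, $32$ for linearizations of $G$ in $\PP_6$, and $36$ for linearizations of $\cS$ in $\PP_6$.
\end{exam}

\section{Hermitian linearizations}\label{sec:herm}
A matrix polynomial is \emph{Hermitian} if its coefficients are. In this section spaces of pencils and their dimensions are real. We do not require a linearization to preserve the sign characteristic. Put
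\[
d(0)=0,\qquad d(\sigma)=\sigma-1\ \text{ for odd }\sigma,\qquad d(\sigma)=2\sigma-2\ \text{ for even }\sigma\ge2 .
\]

\begin{theorem}\label{thm:herm}
Let $\cS$ be Hermitian, and let $\phi$ have $N$ distinct roots, of which $\sigma$ are real. The largest dimension of a real space of Hermitian $N\times N$ linearizations of $\cS$ is $N^2-d(\sigma)$.
\end{theorem}

Since $\phi$ is squarefree, $L\in\PP_N$ is a linearization of $\cS$ exactly when $\det L\doteq\phi$. So it suffices to prove the result for isospectral spaces of Hermitian pencils, with $\phi$ an arbitrary real squarefree polynomial of degree $N\ge1$.

\subsection{Construction}
Let $K(\lam)$ be the $h\times(h+1)$ bidiagonal pencil with $-1$ on the diagonal and $\lam$ above it. Let $\Lambda=(\lam^h,\dots,\lam,1)^T$, so that $K\Lambda=0$. Let $f$ be the monic factor of $\phi$ that contains its real roots. We first construct a space $\V_f$ of $\sigma\times\sigma$ pencils.

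If $\sigma=2h+1$, take the pencils
\[
\begin{bmatrix}M(\lam)&K^TZ^*\\ZK&0\end{bmatrix},\qquad Z\in\C^{h\times h},\quad M\text{ a Hermitian pencil with }\Lambda^TM\Lambda\in\R f .
\]
There is a real polynomial matrix $U$ with determinant $\pm1$ and last column $\Lambda$ such that $KU=[\,I\ \ 0\,]$. Congruence by $\diag(U,I)$ shows that the above pencil has determinant $\pm|\det Z|^2\Lambda^TM\Lambda$. The map $M\mapsto\Lambda^TM\Lambda$ is onto the real polynomials of degree at most $2h+1$. So
\[
\dim\V_f=2(h+1)^2-(2h+1)+2h^2=\sigma^2-d(\sigma).
\]

If $\sigma=2h+2$, write $f=(\lam-a)f_1$ and take the pencils
\[
\begin{bmatrix}M(\lam)&K^TZ^*&K^Tw\\ZK&0&0\\w^*K&0&c(\lam-a)\end{bmatrix},\qquad\Lambda^TM\Lambda\in\R f_1,\quad w\in\C^h,\quad c\in\R .
\]
The same congruence gives the determinant $\pm c(\lam-a)|\det Z|^2\Lambda^TM\Lambda$. The dimension is $(2h+1)^2-2h+(2h+1)=\sigma^2-d(\sigma)$.

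Finally, let $\ell=(N-\sigma)/2$, and let $\Theta$ be the diagonal matrix of the $\ell$ roots of $\phi$ in the upper half plane. Take all Hermitian pencils of the form
\[
\begin{bmatrix}0&0&T(\lam I-\Theta)\\0&E&*\\(\lam I-\Theta^*)T^*&*&*\end{bmatrix},\qquad T\in\C^{\ell\times\ell},\quad E\in\V_f,
\]
omitting the middle block if $\sigma=0$. Their determinants lie in $\R\phi$ and are not all zero. They form a space of dimension $\dim\V_f+4\ell^2+4\ell\sigma=N^2-d(\sigma)$.

\subsection{Upper bound}
Let $\V$ be an isospectral space of Hermitian pencils, and let $L\in\V$ satisfy $\det L\doteq\phi$. The eigenvectors $x_z$ of $L$, indexed by the roots $z$ of $\phi$, form a basis. We have $x_w^*L(\lam)x_z=0$ for $w\ne\bar z$, and $x_{\bar z}^*L(\lam)x_z\doteq\lam-z$.

By Lemma~\ref{lem:id}(ii), each $E\in\V$ determines unique vectors $u_z\in\operatorname{span}\{x_w:w\ne z\}$ with $E(z)x_z=L(z)u_z$. Since $x_{\bar z}^*E(z)=u_{\bar z}^*L(z)$, the same lemma gives
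\begin{equation}\label{eq:neutral}
u_{\bar z}^*\,L(z)\,u_z=0 .
\end{equation}
Let $\V_L$ be the kernel of the real linear map $E\mapsto(u_z)_z$. For $E\in\V_L$, the scalar pencil $x_w^*E(\lam)x_z$ vanishes at $z$ and at $\bar w$. Hence
\begin{equation}\label{eq:ker}
x_w^*Ex_z=s_z\,x_w^*Lx_z\quad\text{for all }w,z,\qquad\text{with scalars }s_z\text{ satisfying }s_{\bar z}=\bar s_z .
\end{equation}
In particular $\dim\V_L\le N$.

\begin{lemma}\label{lem:count}
Let $E$ range over a subspace of $\V$. Suppose that $u_z$ and $u_{\bar z}$ stay in complex spaces of dimension $h$ on which the pairing in \eqref{eq:neutral} is nondegenerate. If $z$ is real, the vectors $u_z$ form a real space of dimension at most $2\lfloor h/2\rfloor$. If $z$ is not real, the pairs $(u_z,u_{\bar z})$ form a real space of dimension at most $2h$.
\end{lemma}

\begin{proof}
For real $z$, the left side of \eqref{eq:neutral} is a real quadratic form of signature $(2h_+,2h_-)$ with $h_++h_-=h$. An isotropic subspace has dimension at most $2\min(h_+,h_-)$. For other $z$, its real part is a nondegenerate quadratic form in $4h$ real variables.
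\end{proof}

Thus each root accounts for at most $h$ dimensions, and a real root for at most $h-1$ when $h$ is odd. The next lemma provides a further loss when $h$ is even.

\begin{lemma}\label{lem:even}
Let $L_1$ be a Hermitian pencil of even size $h$ with $h$ distinct finite eigenvalues, at least one of them real. Let $a\ne a'$ be real numbers for which $H=L_1(a)$ and $H'=L_1(a')$ are nonsingular. Let $\W$ be a real space of pairs $(u,v)\in\C^h\times\C^h$ satisfying
\[
u^*Hu=v^*H'v=u^*Hv=u^*H'v=0 .
\]
Then $\dim\W\le2h-2$.
\end{lemma}

\begin{proof}
Suppose that $\dim\W\ge2h-1$. Both projections of $\W$ are isotropic, so they have dimension at most $h$, and one of them has dimension $h$. By symmetry, let this be the projection $W$ on the $v$ component. The space $W_0=\{u:(u,0)\in\W\}$ has real dimension at least $h-1$. Since $h$ is even, its complex span has dimension at least $h/2$. So its Hermitian orthogonal complement $W_0^\perp$ has real dimension at most $h$.

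Polarization gives $HW\subseteq W_0^\perp$ and $H'W\subseteq W_0^\perp$. Hence $HW=H'W=W_0^\perp$, and $W$ is a complex subspace of dimension $h/2$ invariant under $H^{-1}H'$. This matrix has the same eigenvectors $x_z$ as $L_1$, with distinct eigenvalues $(a'-z)/(a-z)$. So $W$ is spanned by $h/2$ of the $x_z$. The Hermitian form $H'$ vanishes on $W$, while $x_{\bar z}^*H'x_z\ne0$. Therefore the corresponding $h/2$ eigenvalues include no real number and no conjugate pair. Together with their conjugates they exhaust the spectrum of $L_1$, which contradicts the existence of a real eigenvalue.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:herm}]
We use induction on $N$. Note that $N$ and $\sigma$ have the same parity. Lemma~\ref{lem:count} with $h=N-1$ gives
\[
\dim\V\le\dim\V_L+N(N-1)-\begin{cases}0,&N\text{ odd},\\ \sigma,&N\text{ even}.\end{cases}
\]
This proves the bound if $\sigma=0$, and also if $\V_L=\R L$. In particular it covers $N=1$.

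In the remaining case, choose $E_0\in\V_L\setminus\R L$. After subtracting a real multiple of $L$, one of its scalars $s_z$ in \eqref{eq:ker}, with $z$ real, is zero. Pass by congruence to the basis $(x_z)$, listing first the roots with $s_z=0$. Then $L=\diag(L_1,*)$ and $E_0=\diag(0,L_2)$, where $L_1,L_2$ have sizes $N_1,N_2\ge1$ and $\det L_1\det L_2\doteq\phi$. Let $\sigma_i$ be the number of real eigenvalues of $L_i$.

We replace $\V$ by a space in which the blocks vary independently. For this partition define
\begin{gather*}
\V_1=\{E_{11}:E\in\V\},\qquad
\V_{12}=\Big\{\begin{bmatrix}0&E_{12}\\E_{21}&0\end{bmatrix}:E\in\V,\ E_{11}=0\Big\},\\
\V_2=\{E_{22}:E\in\V,\ E_{11}=0,\ E_{12}=0\}.
\end{gather*}
The space $\V^0=\diag(\V_1,\V_2)+\V_{12}$ has the same dimension as $\V$ and contains $L^0=\diag(L_1,L_2)$. Each of its members is a limit, as $\epsilon\to0$, of pencils
\[
\diag(I,\epsilon I)\,\big(E+\epsilon^{-1}E'+\epsilon^{-2}E''\big)\,\diag(I,\epsilon I),
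\]
where $E,E',E''\in\V$ are as in the definitions of $\V_1,\V_{12},\V_2$, respectively. So $\V^0$ is isospectral, and hence so are $\V_1$ and $\V_2$. By induction, $\dim\V_i\le N_i^2-d(\sigma_i)$. It remains to prove that
\begin{equation}\label{eq:need}
\dim\V_{12}\le2N_1N_2-\Delta,\qquad\Delta=d(\sigma)-d(\sigma_1)-d(\sigma_2).
\end{equation}
Here $\Delta=\sigma$ if $\sigma_1,\sigma_2$ are both odd, $\Delta=2$ if both are even and positive, and $\Delta\le0$ otherwise.

Form the vectors $u_z$ for $\V^0$ and $L^0$. By \eqref{eq:ker}, they determine $E\in\V_{12}$. For such $E$, the vector $u_z$ lies in the block that does not contain $x_z$. So Lemma~\ref{lem:count} applies with $h=N_2$ to the eigenvalues of $L_1$, and with $h=N_1$ to those of $L_2$. It gives $\dim\V_{12}\le2N_1N_2$, and $\dim\V_{12}\le2N_1N_2-\sigma$ when $N_1,N_2$ are both odd. This proves \eqref{eq:need} unless $\sigma_1,\sigma_2$ are both even and positive.

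In that case let $a\ne a'$ be real eigenvalues of $L_2$, and list $x_a,x_{a'}$ first in the second block. Let $\W$ consist of the $E\in\V_{12}$ with $u_z=0$ for all $z\ne a,a'$. Lemma~\ref{lem:count}, applied to those $z$, gives
\[
\dim\V_{12}\le\dim\W+2N_1N_2-2N_1 .
\]
For $E\in\W$ put $u=u_a$ and $v=u_{a'}$, regarded as vectors in $\C^{N_1}$. We have $x_{\bar z}^*E_{12}(z)=0$ at each eigenvalue $z$ of $L_1$. So $E_{12}=L_1R$ with $R$ constant, and the definition of the $u_z$ gives $R=[\,u\ \ v\ \ 0\,]$. The Schur complement of $L_1$ in $L^0+E$ is $L_2-R^*L_1R$. It is the direct sum of a pencil that is nonsingular at $a$ and $a'$, and the block
\[
\begin{bmatrix}\kappa(\lam-a)-u^*L_1u&-u^*L_1v\\-v^*L_1u&\kappa'(\lam-a')-v^*L_1v\end{bmatrix},\qquad\kappa,\kappa'\in\R .
\]
This block must be singular at $a$. Its first entry vanishes there by \eqref{eq:neutral}, so $u^*L_1(a)v=0$. Likewise $v^*L_1(a')v=0$ and $u^*L_1(a')v=0$. Lemma~\ref{lem:even} gives $\dim\W\le2N_1-2$, and \eqref{eq:need} follows.
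\end{proof}

\end{document}
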